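# Universal Consistency of Deep Distribution Regression Without a Limit on the Number of Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep distribution regression estimates a conditional distribution by cutting the response range into $K$ bins and training a softmax classifier with the joint binary cross-entropy loss. Its consistency theorem assumes a smooth density, $K/n\to0$, and bias and variance conditions that have not been verified for this loss. We prove consistency without these assumptions. With a slowly growing bound on the output weights, the fitted distribution function is consistent for every data distribution, however fast $K$ grows. A moving average of the fitted histogram is then consistent for every square-integrable conditional density. Both statements hold even for logistic regression with no hidden layer. They follow from a finite-sample risk bound that does not grow with $K$ and also yields minimax rates up to logarithms. Finally, we show that the bias and variance conditions can fail: for a correctly specified, unconstrained logistic model, the unsmoothed histogram loses consistency at $K\approx n^{1/3}$.

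## 1 Introduction

Forecasters often need the whole conditional distribution of a response $Y$ given covariates $X$. A convenient way to obtain it is to bin the response and let a classifier estimate the probability of each bin. Li, Bondell and Reich (2019) developed this approach for neural networks and introduced the joint binary cross-entropy (JBCE) loss to account for the order of the bins. In their experiments, JBCE was remarkably insensitive to the number of bins $K$.

Their theory does not yet cover this estimator. Their Theorem 1 shows that the fitted histogram is consistent at a covariate value if the density has two bounded derivatives, $K\to\infty$, $K/n\to0$, and each estimated bin probability has bias $o(1/K)$ and variance $o(1/K^2)$. They verify the last two conditions for maximum likelihood in a correctly specified logistic model when $K^2\log K/n\to0$, and leave deep learning open.

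Later work gives rates for related procedures. Networks trained by multinomial likelihood are analyzed in [Bos and Schmidt-Hieber (2022), Yara and Terada (2024)]. Madrid Padilla et al. (2025) fit a separate regression at each threshold. Ren et al. (2026) fit the thresholds jointly and monotonically, with an estimation term that grows linearly in their number. Chai et al. (2026) obtain densities by smoothing a generative model, and Lang et al. (2026) use a neural exponential tilt. These neural network results rely on hidden layers rich enough to approximate a structured target. Universal consistency is known for partitioning estimates [Györfi and Kohler (2007)], and approximation and rate results are known for mixtures of experts [Jiang and Tanner (1999), Norets (2010), Norets and Pati (2017)]. We know of no such result for a softmax classifier trained with JBCE.

We show that the output layer alone is enough. Under JBCE, adjacent bins are nearly interchangeable, so they can act as experts for different regions of the covariate space. This removes the need for smoothness or correct specification. We also show that arbitrarily many output units with weights bounded by $B$, acting on $w$ features, have the complexity of about $B^{w/2}$ units. This removes the upper limit on $K$.

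Section 2 defines the estimators. Section 3 gives the consistency theorem, the risk bound and the rates. Section 4 treats logistic regression and shows why the histogram must be smoothed. Section 5 discusses limitations, and the appendix contains the proofs.

## 2 Distribution Estimation by Partitioning

Let $(X_i,Y_i)$, $i=1,\dots,n$, with $n\ge3$, be independent copies of $(X,Y)\in\mathbb R^p\times[0,1]$. Write $F(y|x)$ for the conditional distribution function and $f(y|x)$ for its density, when one exists. Errors are measured by
$$\|g\|^2=\int\!\!\int_0^1 g(y|x)^2\,dy\,dP_X(x).$$

Cut-points $0=c_0<c_1<\dots<c_K=1$, with $K\ge2$, define the bins $(c_{k-1},c_k]$. The first bin also contains $0$. Let $\nu$ be the empirical distribution of $c_1,\dots,c_{K-1}$, and let $\rho=\sup_t|\nu([0,t])-t|$. Equal bins have $\rho\le1/K$.

### 2.1 Softmax Model for the Bin Probabilities

The probability of bin $k$ is modeled as
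$$p_k(x;\theta)=\frac{\exp\{a_k+b_k^T\phi(x)\}}{\sum_{l=1}^K\exp\{a_l+b_l^T\phi(x)\}},\qquad \theta=(a,b,\phi).$$
The feature map $\phi$ represents the hidden layers. It ranges over a class $\Phi$ of measurable maps into $[0,1]^w$, with $w$ fixed. The intercepts are free and $|b_k|_\infty\le B$, where $1\le B\le\infty$. The value $B=\infty$ means no constraint. The partition, $B$ and $\Phi$ may depend on $n$.

Let $N$ be the smallest number such that, at any $2n$ covariate values, some $N$ members of $\Phi$ approximate every $\phi\in\Phi$ within $1/(wBn^4)$ in each coordinate. Put $H_\Phi=\log N$. If $\Phi$ contains a single map, then $H_\Phi=0$.

### 2.2 Loss Functions

A *pooling* $\pi$ divides the bins into $M$ nonempty groups. Let $p^\pi(x;\theta)$ be the vector of group probabilities, $p^{*\pi}(x)$ its true value, and $\pi(y)$ the group containing $y$. For a list $\Pi$ of poolings with a common $M$, define
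$$\mathcal L(\theta)=-\frac1{|\Pi|}\sum_{\pi\in\Pi}\frac1n\sum_{i=1}^n\log p^\pi_{\pi(Y_i)}(X_i;\theta).$$
This is the structured cross-entropy used by Lucena (2022). The normalized **JBCE loss** takes $M=2$ and the $K-1$ splits at the cut-points. The **multinomial loss** takes $M=K$.

Throughout, $\hat\theta$ is any estimator with $\mathcal L(\hat\theta)\le\inf_\theta\mathcal L(\theta)+\tau$. We assume that it, and the suprema in the proofs, are measurable.

### 2.3 Distribution and Density Estimators

Let $\hat f_K$ be the histogram with bin probabilities $p_k(x;\hat\theta)$, and let $\hat F$ be its distribution function on $\mathbb R$. Put
$$\hat f_h(y|x)=\frac{\hat F(y+h/2\,|x)-\hat F(y-h/2\,|x)}{h}.$$
Li et al. (2019) use this formula to display their solar power densities.

We choose $h$ from $n'$ held-out observations $(X_i',Y_i')$, where $n'\to\infty$ at any rate. Let $\hat h$ minimize
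$$V(h)=\frac1{n'}\sum_{i=1}^{n'}\Big\{\int_0^1\hat f_h(y|X_i')^2dy-2\hat f_h(Y_i'|X_i')\Big\}$$
over $h\in\{1/m:1\le m\le n'^{1/4},\ m\in\mathbb N\}$.

## 3 Density Estimation Consistency

Define the effective number of bins by
$$K_*=\min\{K,\ M B^{w/2}(\log nB)^{3w/2}\}.$$

**Theorem 1.** *Train with the JBCE loss and $\tau\to0$. Suppose that, as $n\to\infty$:*

*(i) $\rho\to0$ and $B\to\infty$, where $B=\infty$ is allowed.*

*(ii) $(H_\Phi+K_*\log n)/n\to0$.*

*(iii) There are $\phi_n\in\Phi$ and a measurable $\phi_0$ such that $\phi_n(X)\to\phi_0(X)$ in probability, and $Y$ is independent of $X$ given $\phi_0(X)$.*

*Then $E\|\hat F-F\|^2\to0$. If $f$ exists and $\|f\|<\infty$, then also $E\|\hat f_{\hat h}-f\|^2\to0$.*

*Both conclusions also hold for the average of any number of fits with independent uniform random cut-points, with $K\to\infty$ in place of $\rho\to0$.*

All three conditions can be guaranteed by the choice of model. Condition (iii) holds for every distribution if $\Phi$ contains a fixed injective map.

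For example, let $X\in[0,1]^p$. Take a fixed ReLU or ELU architecture whose layers have width at least $p$, with hidden parameters bounded by $n$ and the last hidden layer clipped to $[0,1]$. It can copy its input, so (iii) holds. Its output is Lipschitz in the parameters with a constant polynomial in $n$, so $H_\Phi=O(\log nB)$. With equal bins and $B=n^{1/w}$, **the only remaining condition is $K\to\infty$.**

The passage from $\hat F$ to $\hat f_{\hat h}$ works for any classifier. It needs only that the cumulative probabilities have error $o(1)$. The conditions of Li et al. (2019) ask for error $o(1/K)$ in every bin.

Theorem 1 rests on a finite-sample bound. Let $d(p,q)=1-\sum_m\sqrt{p_mq_m}$ be the squared Hellinger distance, and put
$$R(\theta)=\frac1{|\Pi|}\sum_\pi E_X\,d\big(p^{*\pi}(X),p^\pi(X;\theta)\big),\qquad
A=\inf_\theta\frac1{|\Pi|}\sum_\pi E_X\,\mathrm{KL}\big(p^{*\pi}(X)\,\|\,p^\pi(X;\theta)\big).$$

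**Theorem 2.** *For every distribution of $(X,Y)$, every partition and every $\Pi$,*
$$E\,R(\hat\theta)\le A+\tau+C\,\frac{H_\Phi+K_*\log n}{n},$$
*where $C$ depends only on $w$.*

For JBCE, $M=2$, so the last term stops growing once $K$ exceeds about $B^{w/2}$. For the multinomial loss, $K_*=K$. This contrast is a theoretical counterpart of the one that Li et al. (2019) observed in simulations.

We next give rates. The $C^\alpha$ norm is the maximum of the sup norms of the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones.

**Theorem 3.** *Let $\alpha,\beta>0$ and $L\ge2$. Use equal bins and $\tau\le1/n$. Suppose $f(y|x)=g(y|\phi_0(x))$, where $g(\cdot|u)$ is a density for each $u\in[0,1]^w$, $g\ge1/L$, and $\|g(y|\cdot)\|_{C^\alpha}\le L$ for all $y$. Put*
$$\mathcal E_\Phi=H_\Phi/n+\inf_{\phi\in\Phi}E|\phi(X)-\phi_0(X)|^{2\min(\alpha,1)}.$$

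*(a) Train with JBCE, $B=n^{2/(2\alpha+w)}$ and any $K\ge n^{(\alpha+w+1)/(2\alpha+w)}$. Then*
$$E\|\hat F-F\|^2\le C\{\mathcal E_\Phi+n^{-2\alpha/(2\alpha+w)}(\log n)^{3w}\}.$$

*(b) Suppose also that $\|g(\cdot|u)\|_{C^\beta}\le L$ for all $u$. Put*
$$\epsilon_n=n^{-1/(2+1/\beta+w/\alpha)},\quad r=\lceil\beta\rceil,\quad M=r\lceil\epsilon_n^{-1/\beta}\rceil,\quad B=\epsilon_n^{-2/\alpha}.$$
*Let $K\ge n\epsilon_n$ be any multiple of $M$, and train with the single pooling into $M$ equal intervals. Split these intervals into consecutive runs of $r$. On each run, let $\tilde f(\cdot|x)$ be the polynomial of degree below $r$ whose interval averages are $\min\{Mp_m^\pi(x;\hat\theta),L\}$. Then*
$$E\|\tilde f-f\|^2\le C\{\mathcal E_\Phi+\epsilon_n^2(\log n)^{3w}\}.$$

*Here $C$ depends only on $\alpha,\beta,w,L$. If $X$ is uniform on $[0,1]^w$ and $\phi_0(x)=x$, no estimator has worst-case risk of smaller order than $n^{-2\alpha/(2\alpha+w)}$ in (a) or $\epsilon_n^2$ in (b).*

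These exponents are classical [Efromovich (2007), Pic et al. (2023)]. What is new is that an ordinary softmax layer attains them for every smoothness, with no upper limit on the number of bins. It also follows that the exponent $w/2$ in $K_*$ cannot be lowered. Otherwise the proof of (a), with larger $B$ and $K$, would contradict the lower bound.

## 4 Application to Logistic Regression

Let $X\in[0,1]^w$, let $\Phi$ contain only the identity, and use equal bins. Then $H_\Phi=\mathcal E_\Phi=0$, taking $\phi_0(x)=x$.

By Theorem 1, JBCE-trained logistic regression is universally consistent, although its log odds are linear in $x$. With unconstrained weights it suffices that $K\to\infty$ and $K\log n/n\to0$. With $B=n^{1/w}$ it suffices that $K\to\infty$. By Theorem 3, this linear model is also minimax optimal up to logarithms.

The moving average in Theorem 1 cannot be omitted, even under correct specification.

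**Theorem 4.** *Let $X$ be uniform on the circle inscribed in $[0,1]^2$, and let $Y$ be uniform on $[0,1]$ and independent of $X$. Fit logistic regression with equal bins, the JBCE loss, $B=\infty$ and $\tau=o(1/n)$.*

*(a) If $K^3\log n/n\to0$, then $E\|\hat f_K-f\|^2\to0$.*

*(b) If $K/(n^{1/3}\log n)\to\infty$ and $K\log n/n\to0$, then with probability tending to one*
$$\int\!\!\int_0^1|\hat f_K(y|x)-f(y|x)|\,dy\,dP_X(x)\ge1/100.$$

Consider $K=\lfloor n^{2/5}\rfloor$, which satisfies $K^2\log K/n\to0$. If the bias and variance conditions of Li et al. (2019) held at almost every $x$, their theorem and dominated convergence would contradict (b). Their verification for maximum likelihood therefore does not extend to JBCE. Theorem 1 still applies to this same fit.

## 5 Discussion

A softmax classifier trained with JBCE can be wrong about individual bins and still recover every conditional distribution. A bound on the output weights can replace the upper limit on the number of bins.

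The results have several limitations. They concern approximate global minimizers. Errors are averaged over $X$, whereas the conditional theorem of Li et al. (2019) is stated at a fixed covariate value. The constants and logarithmic factors grow quickly with $w$, and the tuning in Theorem 3 uses the smoothness parameters. Finally, Theorem 3(b) uses a pooled multinomial loss. We do not know whether smoothing the JBCE fit can attain the same density rate.

## 6 Appendix

### 6.1 Compressing a Softmax Layer

Call $Z(u)=\sum_k\mu_ke^{b_k^Tu}$ a *$B$-sum* if it has finitely many terms, $\mu_k>0$ and $|b_k|_\infty\le B$.

**Lemma 1.** *Let $1\le B<\infty$ and $0<\varepsilon\le1$. For every $B$-sum $Z$ there is a $B$-sum $Z'$ with at most $C_wB^{w/2}\{\log(eB/\varepsilon)\}^{3w/2}$ terms such that $|\log Z'-\log Z|\le\varepsilon$ on $[0,1]^w$.*

The proof combines moment matching [Ghosal and van der Vaart (2001)], the paired boxes of butterfly algorithms [Candès et al. (2009)], and a discrete form of the parametrization of monotone sets by Minty (1962). The attention coresets of Liberty et al. (2026) solve a related problem in high dimension, with size exponential in the norm bound. Huang and Chen (2026) use truncation and polynomial moments to evaluate such sums quickly.

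*Proof.* Let $s=\lceil\sqrt B\rceil$. Cover the unit cube by $Q_q=(q+[0,1]^w)/s$, for $q\in\{0,\dots,s-1\}^w$. Assign each $k$ to one $r\in\{-s,\dots,s-1\}^w$ such that $\xi_k=b_k/s-r\in[0,1]^w$. Let $Z_r$ sum the terms assigned to $r$, and discard empty groups. There are at most $P=2^ws^{2w}$ pairs $(q,r)$.

For $u\in Q_q$, put $v=su-q\in[0,1]^w$. Then
$$Z_r(u)=e^{r^Tv}\sum_{k\in r}\mu_ke^{b_k^Tq/s}e^{\xi_k^Tv},\qquad
e^{r^Tv}Z_r(q/s)\le Z_r(u)\le e^we^{r^Tv}Z_r(q/s).\tag{1}$$
This holds for any nonnegative coefficients. Put $\eta=\varepsilon/(8e^wP^2)$. Call $(q,r)$ *active* if $Z_r(u)\ge\eta Z(u)$ for some $u\in Q_q$.

*Few pairs are active.* Let $(q,r)$ and $(q',r')$ be active at $u$ and $u'$. Let $b$ minimize $b^T(u'-u)$ among the slopes in group $r$. Then
$$Z(u')\ge Z_r(u')\ge\eta Z(u)e^{b^T(u'-u)}.$$
The symmetric inequality holds with a slope $b'$ in group $r'$. Multiplying the two gives
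$$(b-b')^T(u-u')\ge-2\log(1/\eta).$$

Suppose $q+r=q'+r'$, and put $\Delta=q-q'$. Then $s(u-u')=\Delta+e_1$ and $(b-b')/s=-\Delta+e_2$, with $|e_1|_\infty,|e_2|_\infty\le1$. Hence
$$(b-b')^T(u-u')\le-|\Delta|^2+2\sqrt w|\Delta|+w\le-|\Delta|^2/2+3w,$$
and so $|\Delta|^2\le6w+4\log(1/\eta)$. Since $q+r$ takes at most $(3s)^w$ values, at most $Cs^w\{\log(1/\eta)\}^{w/2}$ pairs are active.

*Matching moments.* Choose an integer $D\le C\log(e/\varepsilon)$ with $e^ww^{D+1}/(D+1)!\le\varepsilon/4$. We seek coefficients $\mu_k'\ge0$, defining $Z'$ and $Z_r'$, that preserve the following linear functions of the coefficients:

- the moments $\sum_{k\in r}\mu_k'e^{b_k^Tq/s}\xi_k^\gamma$, for each active $(q,r)$ and each multi-index $|\gamma|\le D$;
- the single sum $\sum_{(q,r)\text{ inactive}}Z_r'(q/s)/Z_r(q/s)$.

The original coefficients solve this system. By Carathéodory's theorem for cones, some nonnegative solution has no more nonzero entries than there are equations. This gives the stated number of terms.

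Fix $u\in Q_q$. If $(q,r)$ is active, expand $e^{\xi_k^Tv}$ to degree $D$ in (1). The polynomial parts agree and both remainders are nonnegative, so $|Z_r'(u)-Z_r(u)|\le\varepsilon Z_r(u)/4$.

If $(q,r)$ is inactive, the last equation gives $Z_r'(q/s)\le PZ_r(q/s)$. By (1), both $Z_r'(u)$ and $Z_r(u)$ are at most $e^wP\eta Z(u)$. Summing over $r$ gives $|Z'/Z-1|\le\varepsilon/4+\varepsilon/8$, which proves the lemma. ∎

### 6.2 Proof of Theorem 2

The bound is trivial if $K_*>n$, so assume $M\le K_*\le n$. Fix one pooling, drop it from the notation, and put $\varepsilon=n^{-3}$. Steps 2 and 3 adapt standard arguments from [Wong and Shen (1995), Zhang (2006), Liang et al. (2015)].

*Step 1: a cover.* We claim that, at any $2n$ points $x_i$, there is a set $\mathcal N$ of arrays $q=(q_i)$ of probability vectors with
$$\log|\mathcal N|\le H:=H_\Phi+CK_*\log n,$$
such that every $\theta$ has some $q\in\mathcal N$ with $\max_{i,m}|p_m(x_i;\theta)-q_{im}|\le\varepsilon$.

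Changing the logarithm of every group's exponential sum by at most $\delta$ changes each group probability by at most $\delta/2$. First replace $\phi$ by a member of its cover, so that $\delta\le n^{-4}\le\varepsilon/3$.

Next let $J$ be the term bound in Lemma 1 at accuracy $\varepsilon/3$, with $J=\infty$ if $B=\infty$. If $K>MJ$, compress each group and split terms so that each group has exactly $J$. These operations cost at most $\varepsilon/3$ in total. They leave $K'\le CK_*$ logits $z_k$, whose assignment to groups does not depend on $\theta$.

For each feature map in the cover, put $\gamma=1/(4K'n^3)$ and record the outcomes of all comparisons
$$z_k(x_i)-z_l(x_i)\ge\log(j\gamma),\qquad j=1,\dots,1/\gamma.$$
These are at most $m_0=8n^4K'^3$ half-space conditions on $K'(w+1)$ parameters. The usual bound for hyperplane arrangements gives at most $(m_0+1)^{K'(w+1)}$ records.

At each point, a record identifies a largest logit $z_l$ and determines every $e^{z_k-z_l}$ within $\gamma$. It therefore determines each group probability within $2K'\gamma=\varepsilon/2$. Taking one representative per record proves the claim.

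*Step 2: the error at the sample points.* Condition on $X_1,\dots,X_n$. Write $p_i^*=p^*(X_i)$, and let $G_i$ be the group containing $Y_i$. For $q\in\mathcal N$, put $\bar q_{im}=q_{im}+\varepsilon$, $t_i=\sum_m(p_{im}^*\bar q_{im})^{1/2}$, and
$$S(q)=\sum_{i=1}^n\Big\{\frac12\log\frac{\bar q_{iG_i}}{p^*_{iG_i}}+1-t_i\Big\}.$$
Then $Ee^{S(q)}=\prod_it_ie^{1-t_i}\le1$, so $E\max_qS(q)\le H$.

If $q$ approximates $\theta$, then $p_m(X_i;\theta)\le\bar q_{im}\le p_m(X_i;\theta)+2\varepsilon$. Consequently
$$d(p_i^*,p(X_i;\theta))\le1-t_i+\sqrt{2\varepsilon M}\le1-t_i+2/n.$$
Let $R_n$ be $R$ with $P_X$ replaced by its empirical distribution, and let $\mathcal L^*$ be the loss of the true probabilities. We obtain
$$E\sup_\theta\big[R_n(\theta)-\tfrac12\{\mathcal L(\theta)-\mathcal L^*\}\big]\le(H+2)/n.\tag{2}$$

*Step 3: the population error.* Let $d_i$ and $d_i'$ be the values of $d(p^*,p(\cdot;\theta))$ at $X_i$ and at an independent copy of $X_i$. With independent random signs $\sigma_i$, symmetrization gives
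$$E\sup_\theta(R-2R_n)\le E\sup_\theta\frac1n\sum_i\big\{\tfrac32\sigma_i(d_i'-d_i)-\tfrac12(d_i'+d_i)\big\}.$$
Passing to $\mathcal N$ changes each distance by at most $\sqrt{\varepsilon M}\le1/n$, and so costs at most $3/n$.

For a fixed array, $(d_i'-d_i)^2\le d_i'+d_i$. Using $\cosh t\le e^{t^2/2}$, the exponential of $4/9$ times the sum has expectation at most one over the signs. Thus
$$E\sup_\theta(R-2R_n)\le(9H/4+3)/n.\tag{3}$$

Both (2) and (3) survive averaging over $\Pi$, because a supremum of averages is at most the average of the suprema. Comparison with any fixed $\theta$ gives $E\{\mathcal L(\hat\theta)-\mathcal L^*\}\le A+\tau$. Therefore $ER(\hat\theta)\le A+\tau+(5H+7)/n$. ∎

### 6.3 Proof of Theorem 1

We use three elementary facts. For Bernoulli probabilities $a,b$,
$$(a-b)^2\le2d(a,b),\qquad \mathrm{KL}(a\|b)\le\frac{(a-b)^2}{b(1-b)}.\tag{4}$$
For distribution functions $F,G$, the function $(F-G)^2$ has total variation at most $4$. Integration by parts then gives
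$$\Big|\int(F-G)^2d\nu-\int_0^1(F-G)^2dt\Big|\le4\rho.\tag{5}$$
Hence $E\|\hat F-F\|^2\le2ER(\hat\theta)+4\rho$. By Theorem 2, the first conclusion follows if $A\to0$.

*Approximation by experts.* Fix $0<\eta<1/4$ and an integer $N>\eta^{-2}$. The step function $F(\lfloor Nt\rfloor/N\,|x)$ is within $\eta$ of $F$ in $\|\cdot\|$. It describes a distribution on $\{0,1/N,\dots,1\}$. By (iii), its probability vector is a function of $u=\phi_0(x)$.

Approximate this function in $L^2$ by a continuous simplex-valued function, at a further cost of at most $\eta$. Then mix it, with weight $2\eta$, with the uniform distribution on $\{0,1\}$. The result is a continuous probability vector $r(u)$ with $r_0,r_N\ge\eta$, whose distribution function is within $3\eta$ of $F$.

For a finite grid $\mathcal V\subset[0,1]^w$, define the gates
$$g_v(u)=\frac{\exp(2\lambda v^Tu-\lambda|v|^2)}{\sum_{v'\in\mathcal V}\exp(2\lambda v'^Tu-\lambda|v'|^2)}.$$
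These are proportional to $e^{-\lambda|u-v|^2}$. For a fine grid and a large $\lambda$, the vector $\sum_vg_v(u)r(v)$ is therefore uniformly close to $r(u)$. Fix such a grid and $\lambda$, and let $G(t|u)$ be the corresponding distribution function.

We may arrange that $\|G(\cdot|\phi_0)-F\|\le4\eta$. By continuity and (iii), $\|G(\cdot|\phi_n)-F\|\le5\eta$ for large $n$. Also, $\eta\le G(t|u)\le1-\eta$ for $0\le t<1$.

*Realizing the experts as bins.* For each $m=0,\dots,N$, take $|\mathcal V|$ consecutive bins containing $m/N$. Every bin has width at most $2\rho$, so these clusters are eventually disjoint. Give the bin labeled $v$ in cluster $m$ the logit
$$2\lambda v^T\phi_n(x)-\lambda|v|^2+\log r_m(v),$$
and give all remaining bins probability zero. The slopes are admissible once $B\ge2\lambda$.

The first and last bins have probability at least some $\kappa>0$, independent of $n$ and $x$. Thus the divergence at every cut-point is at most $\log(1/\kappa)$. Apart from at most $(N+1)(|\mathcal V|+1)$ cut-points, the cumulative probability equals $G(c_j|\phi_n(x))$ exactly.

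Zero probabilities are limits of finite intercepts, and the divergences converge by bounded convergence. Since $\rho\to0$ forces $K\to\infty$, (4) and (5) give
$$\limsup A\le(2/\eta)(5\eta)^2=50\eta.$$
As $\eta$ is arbitrary, $A\to0$.

*Random partitions.* The conclusion holds along every deterministic sequence of partitions with $\rho\to0$. It is therefore uniform over partitions with $\rho\le K^{-1/4}$. Uniform random cut-points satisfy this inequality with probability tending to one, and the loss is bounded. Convexity handles the average of several fits.

*The density.* Let $f_h$ be the moving average of $f$. Continuity of translation in $L^2$ and dominated convergence give $\|f_h-f\|\to0$ as $h\to0$. For each fixed $h$,
$$\|\hat f_h-f\|\le2h^{-1}\|\hat F-F\|+\|f_h-f\|.$$
Thus the minimum of $E\|\hat f_h-f\|^2$ over the candidate widths tends to zero.

Given the fit, $V(h)$ has mean $\|\hat f_h-f\|^2-\|f\|^2$, and its summands are bounded by $2n'^{1/4}$. Summing the variances over at most $n'^{1/4}$ widths gives $E\max_h|V(h)-EV(h)|\le2n'^{-1/8}$. Hence
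$$E\|\hat f_{\hat h}-f\|^2\le\min_hE\|\hat f_h-f\|^2+4n'^{-1/8}\to0.\qquad∎$$

### 6.4 Proof of Theorem 3

The next lemma uses an iterated Gaussian correction, as in Kruijer et al. (2010).

**Lemma 2.** *Let $\gamma\ge1/L$ on $[0,1]^w$ and $\|\gamma\|_{C^\alpha}\le L$. For $B\ge B_0(\alpha,w,L)$ there is a $B$-sum $Z_\gamma$ with at most $J=\lceil CB^{w/2}(\log B)^{3w/2}\rceil$ terms such that*
$$|\log Z_\gamma(u)-\log\gamma(u)-B|u|^2/4|\le CB^{-\alpha/2},\qquad u\in[0,1]^w.$$

*Proof.* By the Whitney extension theorem [Stein (1970)], $\gamma$ extends to $\mathbb R^w$ with $C^\alpha$ norm at most $CL$. The extension is at least $1/(2L)$ on $U=[-\kappa,1+\kappa]^w$, for a fixed $0<\kappa\le1$.

Let $T$ be convolution with $N(0,\delta^2I)$, where $\delta^2=2/B$. Put $k=\lceil\alpha\rceil$ and $\tilde\gamma=\sum_{i=0}^{k-1}(I-T)^i\gamma$. Since $\|\tilde\gamma-\gamma\|_\infty\le C\delta^{\min(\alpha,1)}$, the function $\tilde\gamma$ is positive on $U$ for large $B$.

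We have $\gamma-T\tilde\gamma=(I-T)^k\gamma$. The operator $(I-T)^k$ is a fixed combination of Gaussian averages at scale $\delta$, and it annihilates polynomials of degree below $2k$. Taylor's theorem gives $\|\gamma-T\tilde\gamma\|_\infty\le C\delta^\alpha$.

On the unit cube, restricting the convolution to $U$ costs another $O(\delta^\alpha)$. After multiplication by $e^{B|u|^2/4}$, the restricted convolution is a positive mixture of the functions $e^{(B/2)v^Tu}$, $v\in U$. Its Riemann sums are $B$-sums and converge uniformly. Apply Lemma 1 with $\varepsilon=B^{-\alpha/2}$ to a sufficiently accurate one. ∎

The estimators are bounded, so we may assume $n$ is large. Fix $\phi\in\Phi$ and put
$$e(x)=B^{-\alpha/2}+|\phi(x)-\phi_0(x)|^{\min(\alpha,1)}.$$
This quantity is bounded.

Divide the bins into consecutive blocks, each with at least $J$ bins. For a block $I$, apply Lemma 2 to $\gamma_I=|I|^{-1}\int_Ig(y|\cdot)\,dy$. Distribute the terms of $|I|Z_{\gamma_I}$ among its bins, splitting terms so that each bin receives exactly one.

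The factor $e^{B|u|^2/4}$ cancels in the softmax, and $\sum_I|I|\gamma_I=1$. Moreover, $\log\gamma_I$ is Hölder with exponent $\min(\alpha,1)$. The resulting parameter $\theta$ therefore satisfies, for every union $S$ of blocks,
$$P_\theta(S|x)=P(Y\in S|x)\exp\{O(e(x))\}.\tag{6}$$

*Part (a).* Use blocks of between $J$ and $2J$ bins. Their lengths are at most $\zeta=2J/K$, which tends to zero. Let $F_\theta$ be the model distribution function.

Consider a cut-point $t$ with $m=\min(t,1-t)\ge2\zeta$. Apply (6) to both sides of each endpoint of a block containing $t$. Monotonicity and $1/L\le f\le L$ give
$$F_\theta(1-F_\theta)\ge m/C,\qquad|F_\theta-F|\le C\{e(x)m+\zeta\}.$$
By (4), the divergence is at most $C\{e(x)^2+\zeta^2/m\}$. These cut-points contribute at most $C\{Ee(X)^2+\zeta^2\log K\}$ to $A$.

For the remaining cut-points, assign to the first bin the term of its block that is largest at $u=0$. By Lemma 2, this term has probability at least $1/(CK)$ there. It therefore has probability at least $e^{-2wB}/(CK)$ everywhere. For $t<2\zeta$, both $F$ and $F_\theta$ are $O(\zeta)$, so
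$$\mathrm{KL}(F\|F_\theta)\le F\log(1/F_\theta)-\log(1-F_\theta)\le C\zeta(B+\log K).$$
Treat the last bin in the same way. These cut-points form a fraction $O(\zeta)$ of the total.

Since $K\ge B^{(\alpha+w+1)/2}$, we conclude that
$$A\le C\{Ee(X)^2+\zeta^2(B+\log K)\}\le C\{Ee(X)^2+B^{-\alpha}(\log n)^{3w}\}.$$
The function $F(\cdot|x)$ is $L$-Lipschitz and $\hat F$ is piecewise linear, so (4) gives $\|\hat F-F\|^2\le C\{R(\hat\theta)+K^{-2}\}$. Now apply Theorem 2, using $B^{w/2}/n=B^{-\alpha}=n^{-2\alpha/(2\alpha+w)}$.

*Part (b).* We have $MJ\le Cn\epsilon_n^2(\log n)^{3w/2}\le K$, so the $M$ intervals can serve as blocks. Bounding KL by the chi-squared divergence, (6) gives $A\le CEe(X)^2$. Theorem 2 then yields
$$ER(\hat\theta)\le C\{\mathcal E_\Phi+\epsilon_n^2(\log n)^{3w}\}.$$
Put $v_m=Mp_m^{*\pi}\le L$ and $\hat v_m=\min(M\hat p_m^\pi,L)$. At each $x$,
$$\frac1M\sum_m(\hat v_m-v_m)^2\le4L\sum_m\big(\sqrt{\hat p^\pi_m}-\sqrt{p_m^{*\pi}}\big)^2=8L\,d(p^{*\pi},\hat p^\pi).$$

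A polynomial of degree below $r$ with zero average on $r$ disjoint intervals has $r$ roots, and so vanishes. The reconstruction is therefore well defined and reproduces such polynomials. By scaling, it maps any vector $v$ to a function with squared $L^2$ norm at most $CM^{-1}\sum_mv_m^2$.

Applying it to the Taylor remainder of $f$ on each run gives $\|\tilde f-f\|^2\le C\{R(\hat\theta)+M^{-2\beta}\}$. This proves (b).

*Lower bounds.* Let $\psi$ be smooth, nonzero, supported in $(0,1)$, and of integral zero. For signs $\omega_{mj}$ and a small constant $c$, consider
$$g_\omega(y|u)=1+c\epsilon\sum_{m=0}^{M-1}\ \sum_{j\in\{0,\dots,N-1\}^w}\omega_{mj}\,\psi(My-m)\prod_{i=1}^w\psi(Nu_i-j_i),\qquad N=\lceil\epsilon^{-1/\alpha}\rceil.$$
For (a), take $\epsilon=n^{-\alpha/(2\alpha+w)}$ and $M=1$. For (b), take $\epsilon=\epsilon_n$ and $M=\lceil\epsilon^{-1/\beta}\rceil$. These densities satisfy the respective assumptions.

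Flipping one sign changes the target by a squared norm of order $c^2\epsilon^2/(MN^w)$, and different signs act on disjoint sets. The corresponding sample distributions have KL divergence $O(c^2n\epsilon^2/(MN^w))=O(c^2)$. Assouad's lemma [Tsybakov (2009), Theorem 2.12] gives worst-case risk of order at least $\epsilon^2$. ∎

### 6.5 Proof of Theorem 4

Here $f=1$, $A=0$ and $K_*=K$.

*Part (a).* Bin probabilities are differences of consecutive cumulative probabilities. By (4), $\|\hat f_K-1\|^2\le8K^2R(\hat\theta)$. Theorem 2 proves the claim.

*Part (b).* By (2), (4) and the Glivenko–Cantelli theorem, the following event has probability tending to one:

- the $X_i$ are distinct;
- every subinterval of $[0,1]$ of length $0.02$ contains at least $0.01n$ responses;
- fewer than $0.01n$ indices $i$ have $\int\{\hat F(t|X_i)-t\}^2d\nu(t)>10^{-4}$.

Work on this event, with $n$ large, and suppose the $L^1$ error is below $0.01$. We will empty one bin at cost $o(1/n)$ and reuse it to gain at least $0.1/n$. This contradicts $\tau=o(1/n)$.

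*Most logits are close to each other.* Call bin $k$ *good* if $E_X|K\hat p_k(X)-1|\le1/8$. Fewer than $0.08K$ bins are not good. For a good bin, $K\hat p_k(X)\in[1/2,3/2]$ with probability at least $3/4$. Thus the logits of two good bins differ by at most $\log3$ on at least half of the circle.

Their difference has the form $a+b\cos(\vartheta-\vartheta_0)$ in the angle $\vartheta$. The cosine of a uniform angle lies in any interval of length below one with probability below $1/2$. Hence $|b|\le2\log3$, and the difference is everywhere at most $5\log3<6$ in absolute value.

Subtract one good logit from all the logits $z_k$. Then $e_k=e^{z_k}\in[e^{-6},e^6]$ on the circle for every good $k$.

*Emptying a bin.* Put $D=\lceil\log n\rceil$ and $m=2D+2$. Some run of $2m$ consecutive bins in the middle half contains a set $S$ of $m$ good bins. Otherwise, at least $K/4-2m>0.08K$ bins would not be good.

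For $k\in S$, put $P_k=\sum_{i=0}^Dz_k^i/i!$. For large $n$, we have $|P_k-e_k|\le n^{-3}$ and $P_k\in[e^{-7},e^7]$ on the circle. The $P_k$ are trigonometric polynomials of degree at most $D$, so they lie in a space of dimension $m-1$. Therefore $\sum_{k\in S}\lambda_kP_k=0$ for some $\lambda\ne0$. This vector has entries of both signs.

Let $Z=\sum_ke_k$. Let $Z_{ij}$ sum $e_k(X_i)$ over the bins on the same side of $c_j$ as $Y_i$. The JBCE loss is the average of $\log Z(X_i)-\log Z_{ij}$.

Consider replacing $e_k$ by $(1+\lambda_k)e_k$ for $k\in S$. Let $v_{ij}$ be the relative change in $Z_{ij}$, which is linear in $\lambda$. At most $2m$ cut-points separate $S$. Choose the sign of $\lambda$ so that $\sum v_{ij}\ge0$, where the sum runs over all $i$ and these cut-points.

Now rescale $\lambda$ by a positive constant so that $\min_k\lambda_k=-1$. The new coefficients are nonnegative, and some bin $k_0\in S$ is empty. The bounds on $P_k$ give $\sum_k|\lambda_k|\le Cm$, and hence $|\sum_k\lambda_ke_k|\le Cmn^{-3}$.

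It follows that $\log Z$ changes by $O(mn^{-3})$. The same holds for $\log Z_{ij}$ at cut-points that do not separate $S$. At a separating cut-point, each side has at least $K/8$ good bins, so $|v_{ij}|\le Cm/K\le1/2$. Using $-\log(1+v)\le-v+v^2$ and our choice of sign, the loss increases by at most
$$C(m^3/K^3+mn^{-3})=o(1/n).$$
Every cumulative probability changes by $o(1)$.

*Reusing the bin.* Choose $i$ with $|Y_i-c_{k_0}|\le0.01$ and $\int\{\hat F(t|X_i)-t\}^2d\nu(t)\le10^{-4}$. Let $Z'$ be the modified total, and give bin $k_0$ the logit
$$\log Z'(X_i)-\Lambda|x-X_i|^2.$$
This is affine on the circle. As $\Lambda\to\infty$, its effect on all other observations vanishes. At $X_i$, the prediction becomes the equal mixture of the previous prediction and unit mass on bin $k_0$.

Let $q_j$ be the probability previously assigned, at $X_i$, to the observed side of $c_j$. The average of $\min(c_j,1-c_j)$ tends to $1/4$. By the choice of $i$, the average of $1-q_j$ is therefore at least $0.24-o(1)$.

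Bin $k_0$ is on the observed side for all but a fraction $0.01+o(1)$ of the cut-points. At those cut-points the loss falls by
$$\log\frac{1+q_j}{2q_j}\ge\frac{1-q_j}2.$$
At the others it rises by $\log2$. The net decrease in $\mathcal L$ is at least
$$\{0.115-0.01\log2-o(1)\}/n>0.1/n.$$
Any remaining zero coefficients can be made slightly positive at arbitrarily small cost. We have found an admissible parameter whose loss is below $\mathcal L(\hat\theta)-\tau$, a contradiction. ∎
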